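# How Often Must Restarted PDHG Check Its KKT Error? Tight Bounds for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper answers the question: *How often must a first-order LP solver measure its own progress?* Restarted primal-dual hybrid gradient (PDHG) reduces the KKT error by a factor $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations without knowing the condition number $\kappa$, but it checks the error at every iteration. We determine the worst-case number of checks needed to keep this rate, up to a sufficiently large constant factor, in three settings. A run that serves all tolerances at once needs $\Theta(\log N)$ checks in its first $N$ iterations. A run that must stop at a given tolerance $\epsilon\le 1/K$ needs $(1+o(1))\log K/\log\log K$ checks on instances with $\kappa\le K$. A run with a given iteration limit $N$ needs $\log^*N-O(1)$ checks, and with only $r$ checks the best possible slowdown is of the order of the $(r+1)$-fold iterated logarithm of $N$. The upper bounds are attained by restarted PDHG. The lower bounds hold for all deterministic methods built from matrix-vector products, linear combinations and projections, when each check returns a bounded number of inner products.

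## 1 Introduction

First-order solvers for linear programming (LP) run well on GPUs because an iteration consists of two sparse matrix-vector products and a few coordinatewise updates. The restart logic is the exception, since it must condense whole vectors into a number before the solver can proceed. The main algorithmic change in cuPDLP.jl, by Lu and Yang [1], addresses this step. It replaces the normalized duality gap of [2] by the KKT error, which takes only a few inner products. Lu and Yang prove that the resulting scheme needs $O(\kappa\log(1/\epsilon))$ iterations, where $\kappa$ is a Hoffman-type condition number unknown to the solver.

Their change makes each check cheap, but it does not reduce the number of checks. The scheme analyzed in [1] checks after every iteration. Production code checks every 64 iterations [3], which saves a constant factor. Each check is a global reduction, and in a multi-GPU solver [4, 5] it involves all devices. If $\kappa$ were known, fixed-frequency restarts would need no checks. This leads to the question:

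> *How many checks does it cost not to know $\kappa$?*

The answer depends on what the solver is told in advance, as shown in Table 1.

| Given in advance | Task | Checks necessary and sufficient |
|---|---|---|
| Nothing | Reach every tolerance on time | $\Theta(\log N)$ in the first $N$ iterations |
| Tolerance $\epsilon\le 1/K$ | Stop on time with an $\epsilon$-solution | $(1+o(1))\dfrac{\log K}{\log\log K}$ when $\kappa\le K$ |
| Iteration limit $N$ | Reach the accuracy that $N$ iterations allow | $\log^*N-O(1)$ |

*Table 1: Worst-case number of checks for the iteration bound $G\kappa\log(1/\epsilon)$, where $G$ is any sufficiently large constant. Methods are deterministic and follow the model of Section 2.2.*

More specifically, we show the following.

- Restarted PDHG attains all three counts, using the KKT error as its only measurement. Only the restart schedule changes.
- No method in the model does better, even if it uses momentum, anchoring or adaptive step-sizes, or replaces the KKT error by another function of boundedly many inner products.
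- Under an iteration limit, the whole trade-off is determined up to constants. The optimal slowdown is $\Theta(\log N)$ with no check, $\Theta(\log\log N)$ with one check, and $\Theta(\log^{(r+1)}N)$ with $r$ checks, uniformly in $r$.

A check returns exact real numbers, so the lower bounds cannot come from counting bits. We show instead that a low-dimensional space of polynomials can separate small from large singular values efficiently at only a few scales. At the other scales, an adversary can hide a small singular value.

The results are asymptotic. We have not optimized the constants, and we make no claim about running times on benchmarks.

### 1.1 Related literature

**Restarts for LP.** Applegate et al. [2] introduced adaptive restarts for PDHG on LP and proved that $\kappa\log(1/\epsilon)$ is the optimal order of iterations for their condition number. Later schemes monitor the KKT error [1] or a fixed-point residual [7, 8]. Baicev et al. [9] show that no restart rule improves the dependence of restarted Halpern iteration on the condition number for quadratic programs. These results count iterations. We know of no earlier lower bound on the number of checks.

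**Unknown growth constants.** Guess-and-verify schemes go back at least to Nesterov [10]. With a known tolerance, doubling the guess gives $O(\log\kappa)$ checks. Aujol et al. [11] estimate the growth constant from observed progress, as our schemes also do. Roulet and d'Aspremont [12] and Renegar and Grimmer [13] run logarithmically many schedules and compare objective values. Our sweeps share time equally among dyadic restart lengths, an idea due to Luby, Sinclair and Zuckerman [14].

**Oblivious methods.** Arjevani and Shamir [15] and Arjevani [16] use polynomials to prove limitations of methods whose coefficients are fixed in advance, including limits on acceleration when the strong convexity constant is not supplied. This is the closest earlier work on lower bounds, and it corresponds to zero checks. Encoding a hard linear system by a spectral measure follows Nemirovsky [17]. Our polynomial inequality rests on the classical logarithmic integral for functions of exponential type [20].

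**Inner products in linear solvers.** Adaptive Chebyshev iteration [18] and $s$-step methods [19] are classical ways to synchronize less often. The latter compute many inner products at once, whereas we bound the number per check.

## 2 Restarted PDHG and checks

Section 2.1 records what we need about PDHG, and Section 2.2 defines the model. Logarithms are to base 2 unless written $\ln$. We set $\log^{(0)}N=N$ and $\log^{(i+1)}N=\max\{1,\log(\log^{(i)}N)\}$. The least $i$ with $\log^{(i)}N=1$ is $\log^*N$.

### 2.1 PDHG for solving LP

Consider an LP in primal-dual form,

$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y)=c^\top x-y^\top Ax+b^\top y,$$

where $X$ and $Y$ are products of copies of $\mathbb R_+$ and $\mathbb R$. Thus variables are nonnegative or free, and constraints are inequalities or equalities. An *instance* is such an LP with $\|A\|_2\le1$ whose set $Z^*$ of saddle points is nonempty and does not contain $0$.

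For $z=(x,y)\in Z=X\times Y$, the KKT error is

$$\mathrm{KKT}(z)=\left\|\left(\mathrm{proj}_X(A^\top y-c),\ \mathrm{proj}_Y(b-Ax),\ [c^\top x-b^\top y]^+\right)\right\|_2 .$$

For standard-form LP this agrees with [1, Appendix A]. By Hoffman's theorem [21], there is a largest $\alpha>0$ such that $\alpha\,\mathrm{dist}_2(z,Z^*)\le \mathrm{KKT}(z)$ on $Z$. Define

$$R=\mathrm{dist}_2(0,Z^*),\qquad \kappa=\frac{\sqrt{1+R^2}}{\alpha},\qquad \mathrm{bits}(z)=\log\frac{\mathrm{KKT}(0)}{\mathrm{KKT}(z)} .$$

Up to a constant, $\kappa$ is the quantity that bounds the restart length in [1]. Projections are nonexpansive, so $\mathrm{KKT}(0)\le R$ and hence $\kappa\ge1$. We call $z\in Z$ an *$\epsilon$-solution* if $\mathrm{bits}(z)\ge\log(1/\epsilon)$.

PDHG with step-size $1/2$ is the update

$$x^+=\mathrm{proj}_X\left(x-\tfrac12(c-A^\top y)\right),\qquad y^+=\mathrm{proj}_Y\left(y+\tfrac12(b-A(2x^+-x))\right).$$

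An *epoch of length $k$* performs $k$ updates and returns the average of the $k$ new iterates. A point is *reachable* if it is obtained from $0$ by finitely many epochs. Put $\Lambda=24\kappa$, and call an epoch *long* if its length is at least $\Lambda$.

**Lemma 1.** *Suppose a sequence of epochs takes a reachable point $z$ to $z'$. If at least $p$ of the epochs are long, and the last one is long, then $\mathrm{bits}(z')\ge \mathrm{bits}(z)+p$.*

This is a variant of the analysis in [1, 2]. Appendix A gives the proof.

### 2.2 Computational model

Fix an integer $m\ge4$. A *method* stores primal and dual vectors, starting from $c$ and $b$. It may do the following:

1. form a linear combination of stored primal vectors, or of stored dual vectors;
2. project a primal vector onto $X$, or a dual vector onto $Y$;
3. multiply a primal vector by $A$, or a dual vector by $A^\top$;
4. make a *check*, which returns the exact values of at most $m$ inner products, each between two stored primal vectors or two stored dual vectors;
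5. output a stored pair $z\in Z$.

The method is deterministic. Each action, including its coefficients, may depend arbitrarily on $\mathrm{KKT}(0)$, on the input $\epsilon$ or $N$ if there is one, and on the results of earlier checks. It depends on nothing else. Two matrix-vector products count as one *iteration*.

A KKT evaluation is one check, since it uses four inner products. In restarted PDHG it needs no extra products, because $Ax$ and $A^\top y$ can be averaged along with the iterates.

**Definition.** Let $G\ge1$. A method has *slowdown* $G$ in one of the following senses if the stated property holds on every instance.

- **Tolerance.** Given $\epsilon\le1/2$, it stops within $G\kappa\log(1/\epsilon)$ iterations and outputs an $\epsilon$-solution.
- **Iteration limit.** Given $N$, it outputs a point $z_N$ within $N$ iterations. This point is an $\epsilon$-solution for every $\epsilon\le1/2$ with $G\kappa\log(1/\epsilon)\le N$.
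- **Anytime.** A single run outputs such a point $z_N$, within $N$ iterations, for every $N$.

The scheme analyzed in [1] is an anytime method with constant slowdown and one check per iteration.

## 3 Restart schemes with few checks

This section gives one scheme for each setting. Every scheme keeps an incumbent $z$, initially $0$. To *try* a list of epochs means to apply them to $z$, check the KKT error of the result, and keep the better of the two points. The incumbent is therefore reachable, and $\mathrm{bits}(z)$ is known, nonnegative and nondecreasing.

### 3.1 Anytime runs

> **Algorithm 1.** For $i=1,2,\dots$, set $p=\min\{\lfloor\mathrm{bits}(z)\rfloor+1,\,2^i\}$ and try $p$ epochs of length $\lceil 2^i/p\rceil$. The output $z_N$ is the incumbent after $N$ iterations.

**Theorem 1.** *Algorithm 1 has anytime slowdown $384$ and makes at most $\log N$ checks in its first $N$ iterations.*

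*Proof.* Round $i$ takes between $2^i$ and $2^{i+1}$ iterations, which gives the bound on checks.

Let $a_i=\lfloor\mathrm{bits}(z)\rfloor+1$ after round $i$. We claim that $a_i>2^i/\Lambda$. This holds for $i=0$. If $a_{i-1}>2^i/\Lambda$, it follows by monotonicity. Otherwise round $i$ consists of $a_{i-1}$ long epochs, and Lemma 1 gives $a_i\ge2a_{i-1}>2^i/\Lambda$.

Now let $N\ge384\kappa=16\Lambda$. Round $i=\lfloor\log N\rfloor-2$ ends within $N$ iterations. Hence $\mathrm{bits}(z_N)>N/(8\Lambda)-1\ge N/(384\kappa)$. ∎

### 3.2 Runs with a given tolerance

Plain doubling uses about $\log\kappa$ checks. To do better, observe that a round with little progress proves that $\kappa$ is much larger than the current guess, while rounds with much progress must be few.

> **Algorithm 2.** Let $L=\lceil\log(1/\epsilon)\rceil$, and let $J$ be the largest integer with $2^{J-1}J^2\le L$. Put $p_j=\lceil L/(2^{j-1}j^2)\rceil$ for $1\le j\le J$. Set $\ell=1$ and repeat:
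> 1. Try the single list formed by $p_j$ epochs of length $2^j\ell$, for $j=1,\dots,J$ in this order. Let $g\ge0$ be the increase in $\mathrm{bits}(z)$.
> 2. If $\mathrm{bits}(z)\ge L$, output $z$ and stop.
> 3. Take the largest $j$ with $p_j>g$ and set $\ell\leftarrow2^j\ell$.

**Theorem 2.** *Algorithm 2 has tolerance slowdown $672$. If $\kappa\le K$ and $\epsilon\le1/K$, it makes at most $(1+o(1))\log K/\log\log K$ checks as $K\to\infty$, uniformly in $\epsilon$.*

*Proof.* In step 3 we have $g<L=p_1$, so $j$ exists. Since $p_j>g$, Lemma 1 shows that epochs of length $2^j\ell$ are not long. Thus $\ell$ stays below $\Lambda$. It at least doubles in every unsuccessful round, so the algorithm stops.

A round takes at most $4L\ell\sum_j j^{-2}\le7L\ell$ iterations. The total is therefore at most $14L\Lambda\le672\,\kappa\log(1/\epsilon)$.

Suppose there are $n\ge1$ unsuccessful rounds, with gains $g_i$ and chosen indices $j_i$. Then

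$$\sum_i g_i<L,\qquad n\le\sum_i j_i<\log(24K)\le6L .$$

Let $f(j)=2^{-j}(j+1)^{-2}$. If $j_i<J$, then $g_i\ge p_{j_i+1}\ge Lf(j_i)$. If $j_i=J$, then $1>Lf(j_i)$. Hence $\sum_i f(j_i)\le(L+n)/L\le7$. Since $f$ is convex and decreasing, Jensen's inequality gives

$$n\le7\cdot2^{v}(v+1)^2,\qquad\text{where } v=\log(24K)/n .$$

Fix $\eta>0$. If $n\ge(1+\eta)\log K/\log\log K$, the right side is at most $(\log K)^{1/(1+\eta)+o(1)}$, which is less than $n$ for large $K$. This is a contradiction. The number of checks is $n+1$. ∎

### 3.3 Runs with an iteration limit

A solver that knew $\kappa$ would gain about $N/\Lambda$ bits. We keep a set $I$ of candidates for the logarithm of this number. Let $\mathrm{Sweep}(I,w)$ be the list that contains, for each $j\in I$ in decreasing order, $\lfloor2^j/w\rfloor$ epochs of length $\lceil N/2^j\rceil$. If $2^j\le N$ for all $j\in I$, the list takes at most $2N|I|/w$ iterations.

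> **Algorithm 3.** Given $N\ge8$ and $r\ge0$, set $I=\{0,\dots,\lfloor\log N\rfloor-1\}$.
> 1. While $|I|\ge32$ and fewer than $r$ checks have been made, set $w=|I|^2$, try $\mathrm{Sweep}(I,w)$, and update
> $$I\leftarrow\{j\in I:\ \mathrm{bits}(z)<2^j<w\,(\mathrm{bits}(z)+1)\}.$$
> 2. Apply $\mathrm{Sweep}(I,4|I|)$ to $z$, followed by one epoch of length $\lceil N/4\rceil$. Output the result without checking it.

The update discards large candidates because they would have produced more progress. It discards small candidates because their target has already been met.

**Theorem 3.** *Algorithm 3 makes at most $r$ checks and has iteration-limit slowdown $6144\log^{(r+1)}N$. In particular, $\log^*N-1$ checks give constant slowdown.*

*Proof.* Every $j$ that survives an update satisfies $2^j\ge(\mathrm{bits}(z)+1)/2$. A round therefore reduces $|I|$ to at most $2\log|I|+2$, which is at most $|I|/2$. By induction, $|I|\le32\log^{(i+1)}N$ after $i$ rounds. However the loop ends, step 2 starts with $|I|\le32\log^{(r+1)}N$.

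A round takes at most $2N/|I|$ iterations, so step 1 takes at most $2N(\frac1{32}+\frac1{64}+\cdots)=N/8$. Step 2 takes at most $N/2+N/4+1$. The total is at most $N$.

For the accuracy we may assume $N\ge6144\kappa$, so the final epoch is long. Let $j^*=\lfloor\log(N/\Lambda)\rfloor$. We claim that throughout step 1,

$$j^*\in I\quad\text{or}\quad\mathrm{bits}(z)\ge2^{j^*}.$$

Initially $j^*\in I$. If $j^*\in I$ before a round, its epochs are long, and so are all later epochs in the sweep. Lemma 1 gives $\mathrm{bits}(z)\ge\lfloor2^{j^*}/w\rfloor$, so $2^{j^*}<w(\mathrm{bits}(z)+1)$. Thus $j^*$ can be discarded only if $\mathrm{bits}(z)\ge2^{j^*}$. This proves the claim.

Now apply Lemma 1 to step 2. If $j^*\in I$, the output has at least $\lfloor2^{j^*}/(4|I|)\rfloor+1$ bits. Otherwise it has at least $2^{j^*}$ bits. Since $2^{j^*}>N/(48\kappa)$, both numbers are at least $N/(6144\,\kappa\log^{(r+1)}N)$. ∎

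## 4 Lower bounds

This section shows that the three schemes are optimal. Section 4.1 describes the hard instances, and Section 4.2 states the polynomial inequality. Section 4.3 constructs the adversary, and Section 4.4 proves the following theorem.

**Theorem 4.** *Consider any method in the model of Section 2.2.*

*(i) If it has anytime slowdown $G$, then for every $N$ there is an instance with $\kappa\le4$ on which it makes at least $\lfloor\log N/(10^4m^2G)\rfloor$ checks in its first $N$ iterations.*

*(ii) If it has tolerance slowdown $G$, and $n\ge1$ satisfies $2(32Gm^2n)^n\le K\le1/\epsilon$, then it makes at least $n$ checks on some instance with $\kappa\le K$.*

*(iii) If it has slowdown $G$ for the iteration limit $N$ and always makes at most $r$ checks, then*

$$G\ge\frac{\log^{(r+1)}N}{10^4m^2}.$$

**Remark 1.** Fix $m$ and $G$. The largest $n$ allowed in (ii) is $(1-o(1))\log K/\log\log K$. Part (iii) gives $r\ge\log^*N-1-\log^*(10^4m^2G)$. Together with Theorems 1–3, this proves Table 1 for every fixed $G\ge6144$.

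**Remark 2.** Part (i) says that an anytime method must keep checking even on well-conditioned instances. It can never rule out a slow component that is still too small to see.

### 4.1 Hard instances

Fix $\gamma\in(0,1/2]$. To a finitely supported probability measure $\mu=\sum_iw_i\delta_{\sigma_i}$ on $(0,1]$, associate the instance with free variables, equality constraints, and

$$A=\mathrm{diag}(\sigma_i),\qquad b_i=\gamma\sqrt{w_i},\qquad c=0 .$$

All these instances have $\mathrm{KKT}(0)=\gamma$. If $\mu$ is supported on $[\tau,1]$ with $\tau\ge\gamma$, then $\alpha\ge\tau$ and $R\le1$, so

$$\kappa\le2/\tau. \tag{1}$$

The diagonal form is only a convenience. Orthogonal changes of the primal and dual bases affect neither the checks nor the errors.

The *time* of a check or output is the larger of $1$ and the number of iterations that precede it. Let $\mathcal P_d$ be the space of even real polynomials of degree at most $d$.

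Both projections are identities on these instances. At time $t$, every stored vector is therefore $p(A)b$ with $\deg p\le2t$. The polynomial $p$ is odd for primal vectors and even for dual vectors, and it depends on $\mu$ only through earlier check results. This has two consequences.

- A check at time $t$ returns $\gamma^2\int q\,d\mu$, where $q$ is a vector of at most $m$ polynomials in $\mathcal P_{4t}$.
- An output $z=(x,y)$ at time $t$ has $b-Ax=\phi(A)b$ with $\phi\in\mathcal P_{4t}$ and $\phi(0)=1$. Hence

$$\mathrm{KKT}(z)^2\ge\gamma^2\int\phi^2\,d\mu. \tag{2}$$

### 4.2 A polynomial inequality

For a subspace $\mathcal Q\subseteq\mathcal P_d$ and $\tau\in(0,1/2]$, define

$$\Gamma_{\mathcal Q}(\tau)=\max_{q\in\mathcal Q\setminus\{0\}}\frac{\max_{[0,1]}|q|}{\max_{[\tau,1]}|q|},\qquad \mathrm{cost}_{\mathcal Q}(\tau)=\log\left(3m\,\Gamma_{\mathcal Q}(\tau)\right),$$

with $\Gamma_{\{0\}}=1$. Every cost exceeds $1$. The cost will bound the number of bits that the adversary concedes when it masks a check using singular values in $[\tau,1]$. Put $C=300m^2$.

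**Lemma 2.** *Let $t\ge1$, and let $\mathcal Q\subseteq\mathcal P_{4t}$ have dimension at most $m$. Then:*

*(i) $\mathrm{cost}_{\mathcal Q}(\tau)\le8t\tau+\log(3m)$ for every $\tau\in(0,1/2]$;*

*(ii) $\displaystyle\sum_{j\ge0:\ 2^j\le t/2}2^{-j}\,\mathrm{cost}_{\mathcal Q}(2^j/t)\le C$.*

Part (i) bounds each term of the sum by a constant. Part (ii) says that the whole sum, which has about $\log t$ terms, is still bounded by a constant. The proof is in Appendix B.

We also use a standard fact. Suppose $\mathcal Q$ has dimension $k\ge1$ and $T\subseteq[0,1]$ is a closed interval of positive length. Then there are points $\xi_1,\dots,\xi_k\in T$ and a basis $u_1,\dots,u_k$ of $\mathcal Q$ such that

$$u_i(\xi_j)=\mathbf 1_{i=j},\qquad |u_i|\le1\ \text{ on }T. \tag{3}$$

To see this, choose the points to maximize the absolute determinant of the evaluation matrix, and apply Cramer's rule.

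### 4.3 Hiding a small singular value

**Lemma 3.** *The checks of any method can be answered one at a time as follows. Check $i$, made at time $t_i$, determines a subspace $\mathcal Q_i\subseteq\mathcal P_{4t_i}$ of dimension at most $m$. After seeing $\mathcal Q_i$, we may choose any threshold $\tau_i\in[\gamma,1/2]$ with $\tau_i\le\tau_{i-1}$, where $\tau_0=1$. This choice fixes the answer. After $r\ge0$ checks, the following hold.*

*(i) Some instance with $\kappa\le2/\tau_r$ produces all $r$ answers.*

*(ii) Suppose the method outputs $z$ at time at most $t$, before check $r+1$. Then there is a one-dimensional $\mathcal Q\subseteq\mathcal P_{4t}$ with the following property. For every $\tau\in[\gamma,1/2]$ with $\tau\le\tau_r$, some instance with $\kappa\le2/\tau$ produces all $r$ answers and has*

$$\mathrm{bits}(z)\le\sum_{i=1}^r\mathrm{cost}_{\mathcal Q_i}(\tau_i)+\mathrm{cost}_{\mathcal Q}(\tau). \tag{4}$$

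*Proof.* After $r$ checks we maintain a family of probability measures

$$\mu_\sigma=W\delta_\sigma+\sum_{\xi\in S}a_\xi(\sigma)\,\delta_\xi,\qquad\sigma\in(0,1],$$

with three properties:

- All members produce the $r$ answers given so far.
- The set $S\subset[\tau_r,1]$ is finite, and each $a_\xi\in\mathcal P_{4t_r}$ is nonnegative on $[0,1]$.
- The weight $W$ satisfies $\log(1/W)\le\sum_{i\le r}\mathrm{cost}_{\mathcal Q_i}(\tau_i)$.

Initially $\mu_\sigma=\delta_\sigma$.

The next check has the same time $t_{r+1}$ and the same polynomial vector $q$ for all members. Define

$$g(\sigma)=\int q\,d\mu_\sigma-\int q\,d\mu_1 .$$

The components of $g$ lie in $\mathcal P_{4t_{r+1}}$. Let $\mathcal Q_{r+1}$ be their span. If $g=0$, all members give the same answer, and we keep the family.

Otherwise let $\Gamma=\Gamma_{\mathcal Q_{r+1}}(\tau_{r+1})$, and apply (3) to $\mathcal Q_{r+1}$ on $T=[\tau_{r+1},1]$. Then $|u_i|\le\Gamma$ on $[0,1]$ and $g(\sigma)=\sum_iu_i(\sigma)g(\xi_i)$. Set

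$$\mu'_\sigma=\frac1{1+2k\Gamma}\left(\mu_\sigma+\sum_{i=1}^k\Big[(\Gamma-u_i(\sigma))\,\mu_{\xi_i}+(\Gamma+u_i(\sigma))\,\mu_1\Big]\right).$$

This is a convex combination of old members. Check results are linear in the measure, so $\mu'_\sigma$ reproduces the earlier answers. Moreover,

$$\int q\,d\mu'_\sigma-\int q\,d\mu_1=\frac{g(\sigma)+\sum_i(\Gamma-u_i(\sigma))g(\xi_i)}{1+2k\Gamma}=\frac{\Gamma\sum_ig(\xi_i)}{1+2k\Gamma},$$

which does not depend on $\sigma$. So all new members give the same answer to the new check.

The new family has the required form. The points added to $S$ are $\xi_1,\dots,\xi_k$ and $1$, and the new weight is $W/(1+2k\Gamma)\ge W/(3m\Gamma)$. This completes the induction.

For (i), take $\mu_1$ and use (1).

For (ii), the residual polynomial $\phi$ of $z$ is the same for all members. Let $\mathcal Q$ be its span. Since $\phi(0)=1$, some $\sigma\in[\tau,1]$ has $|\phi(\sigma)|\ge1/\Gamma_{\mathcal Q}(\tau)$. The instance $\mu_\sigma$ has $\kappa\le2/\tau$ by (1). By (2), it satisfies $\mathrm{KKT}(z)/\gamma\ge\sqrt W/\Gamma_{\mathcal Q}(\tau)$, which implies (4). ∎

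### 4.4 Proof of Theorem 4

Call the right side of (4) the *total cost*. Parts (i) and (iii) use the following observation.

> **(∗)** If the method has slowdown $G$, the output $z_N$ cannot have total cost at most $2^j/(4G)$ at an admissible threshold $\tau=2^j/N$.

Suppose it did. Costs exceed $1$, so $2^j/(2G)>1$. The instance from Lemma 3(ii) has $\kappa\le2N/2^j$. The guarantee then requires $\mathrm{bits}(z_N)\ge2^j/(2G)$, which contradicts (4).

**(i) Anytime.** Let $J=\lceil8CG\rceil$ and $\gamma=2^{-J}$. Answer every check with threshold $1/2$. Define

$$s_0=1,\qquad s_i=s_{i-1}+4t_i+\log(3m).$$

By Lemma 2(i), the first $i$ checks cost at most $s_i$ in total.

After $i$ checks, put $j_0=\lceil\log(8Gs_i)\rceil$ and $N_i=2^{j_0+J}$. Suppose $z_{N_i}$ is output before check $i+1$. By Lemma 2(ii) with $t=N_i$, some $j\in\{j_0,\dots,j_0+J-1\}$ has

$$\mathrm{cost}_{\mathcal Q}(2^j/N_i)\le C2^j/J\le2^j/(8G).$$

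This threshold lies in $[\gamma,1/2]$, and $s_i\le2^j/(8G)$. This contradicts (∗).

Hence check $i+1$ takes place, and $t_{i+1}\le N_i\le16G2^Js_i$. It follows that $s_{i+1}\le4^Js_i$, and so $t_i\le s_i\le4^{Ji}$. At least $\lfloor\log N/(2J)\rfloor$ checks therefore occur in the first $N$ iterations, where $2J\le10^4m^2G$. By Lemma 3(i), they all occur on one instance with $\kappa\le4$.

**(ii) Tolerance.** Let $L=\log(1/\epsilon)$, $M=32Gm^2n$ and $\gamma=M^{-n}$. Use the thresholds $\tau_i=M^{-i}$.

Suppose $i<n$ checks have been answered. By Lemma 3(i), the answers are consistent with an instance that has $\kappa\le2/\tau_i$. The method must therefore check again or stop by time $2GL/\tau_i$. By Lemma 2(i), either event costs at most $16GL/M+\log(3m)$ at threshold $\tau_{i+1}$.

If the method stops, the total cost is at most

$$n\left(\frac{16GL}M+\log(3m)\right)<\frac L2+\frac L2=L,$$

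because $(3m)^{2n}\le M^n<K\le2^L$. By Lemma 3(ii), the output then fails to be an $\epsilon$-solution on some instance, which is impossible.

So the method makes at least $n$ checks. By Lemma 3(i), it does so on an instance with $\kappa\le2M^n\le K$.

**(iii) Iteration limit.** Let $H=16CG$ and $v_i=\log^{(i+1)}N$. Since $2H\le10^4m^2G$, it suffices to derive a contradiction from $v_r\ge2H$. Define

$$J_0=\lfloor\log N\rfloor,\qquad J_{i+1}=\left\lfloor\log\frac{J_i}{8CG}\right\rfloor .$$

We have $J_i\ge v_i/2$ for all $i\le r$. This is clear for $i=0$, and for $i<r$ induction gives

$$J_{i+1}\ge\log(J_i/H)\ge v_{i+1}-\log(2H)\ge v_{i+1}/2 .$$

In particular $J_r\ge H$, so $J_0,\dots,J_{r+1}$ are all at least $1$.

Take $\gamma=1/N$. Call each check, and also the final output, an *event*. After $i$ events we maintain a set $I_i$ of $J_i$ consecutive integers such that:

- the cost so far is at most $2^{\min I_i}/(4G)$;
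- all thresholds used so far are at least $2^{\max I_i}/N$.

We start with $I_0=\{0,\dots,J_0-1\}$.

Let $\mathcal Q\subseteq\mathcal P_{4N}$ be the subspace of the next event. By Lemma 2(ii), one of the largest $\lceil J_i/2\rceil$ elements $j$ of $I_i$ satisfies

$$\mathrm{cost}_{\mathcal Q}(2^j/N)\le\frac{2C\,2^j}{J_i}\le\frac{2^{\,j-J_{i+1}+1}}{8G}.$$

Choose the threshold $2^j/N$, and set $I_{i+1}=\{j-J_{i+1}+1,\dots,j\}$. The new cost is at most $2^{\min I_{i+1}}/(8G)$.

Since $J_{i+1}\le\lfloor J_i/2\rfloor$, we have $\min I_{i+1}\ge\min I_i+1$. So the earlier cost is also at most $2^{\min I_{i+1}}/(8G)$, and both properties are preserved.

The output is one of the first $r+1$ events. At its threshold $2^j/N$, the total cost is at most $2^j/(4G)$. This contradicts (∗). ∎

## 5 Conclusion

The KKT restart of cuPDLP.jl makes each progress check cheap. We have shown that almost all checks can also be removed at a constant-factor loss in the iteration bound, and we have determined how many must remain in three settings. The lower bounds cover deterministic methods with boundedly many inner products per check. They do not cover randomized methods, or methods that use other nonlinear operations or read matrix entries during the run. Whether the same counts hold for randomized methods is open.

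## References

[1] H. Lu and J. Yang, *cuPDLP.jl: A GPU implementation of restarted primal-dual hybrid gradient for linear programming in Julia*, arXiv:2311.12180.

[2] D. Applegate, O. Hinder, H. Lu and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, Math. Program. 201 (2023).

[3] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue and W. Schudy, *PDLP: A practical first-order method for large-scale linear programming*, arXiv:2501.07018.

[4] H. Li, Y. Huang, H. Liu, D. Ge and Y. Ye, *D-PDLP: Scaling PDLP to distributed multi-GPU systems*, arXiv:2601.07628.

[5] A. Deza, S. S. Dey and P. Van Hentenryck, *Distributed linear programming on GPU clusters at extreme scale*, arXiv:2609.09108.

[6] A. Chambolle and T. Pock, *On the ergodic convergence rates of a first-order primal-dual algorithm*, Math. Program. 159 (2016).

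[7] H. Lu and J. Yang, *Restarted Halpern PDHG for linear programming*, arXiv:2407.16144.

[8] K. Chen et al., *Recent developments in HPR methods for large-scale linear programming*, arXiv:2611.01872.

[9] L. M. Baicev, J. Park, I. McInerney and B. Stellato, *GPU-accelerated algorithm hedging for linear and quadratic programming*, arXiv:2611.41845.

[10] Yu. Nesterov, *Gradient methods for minimizing composite functions*, Math. Program. 140 (2013).

[11] J.-F. Aujol, C. Dossal, H. Labarrière and A. Rondepierre, *FISTA restart using an automatic estimation of the growth parameter*, HAL preprint.

[12] V. Roulet and A. d'Aspremont, *Sharpness, restart, and acceleration*, SIAM J. Optim. 30 (2020).

[13] J. Renegar and B. Grimmer, *A simple nearly optimal restart scheme for speeding up first-order methods*, Found. Comput. Math. 22 (2022).

[14] M. Luby, A. Sinclair and D. Zuckerman, *Optimal speedup of Las Vegas algorithms*, Inform. Process. Lett. 47 (1993).

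[15] Y. Arjevani and O. Shamir, *On the iteration complexity of oblivious first-order optimization algorithms*, ICML 2016.

[16] Y. Arjevani, *Limitations on variance-reduction and acceleration schemes for finite sums optimization*, NeurIPS 2017.

[17] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity 8 (1992).

[18] T. A. Manteuffel, *Adaptive procedure for estimating parameters for the nonsymmetric Tchebychev iteration*, Numer. Math. 31 (1978).

[19] A. T. Chronopoulos and C. W. Gear, *s-step iterative methods for symmetric linear systems*, J. Comput. Appl. Math. 25 (1989).

[20] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[21] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49 (1952).

## Appendix A. Proof of Lemma 1

Let

$$P=\begin{pmatrix}I&A^\top/2\\A/2&I\end{pmatrix},\qquad\text{so that}\quad\tfrac12I\preceq P\preceq\tfrac32I .$$

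For step-size $1/2$, the standard one-step inequality for PDHG ([6, Lemma 1], [2, Proposition 1]) states that for all $\hat z=(\hat x,\hat y)\in Z$,

$$\mathcal L(x^+,\hat y)-\mathcal L(\hat x,y^+)\le\|\hat z-z\|_P^2-\|\hat z-z^+\|_P^2. \tag{5}$$

The left side is nonnegative when $\hat z\in Z^*$. So neither an update nor an epoch increases the $P$-distance to any saddle point.

Consider an epoch of length $k$ from a reachable point $z$, with last iterate $z^k$ and average $\bar z$. Write $d(z)=\mathrm{dist}_P(z,Z^*)$. The preceding observation gives

$$\|z-z^k\|_P\le2d(z),\qquad\|z\|_P\le\sqrt6R,\qquad\|z^k\|_P\le\sqrt6R .$$

Summing (5) over the epoch yields

$$k\left[c^\top\bar x-b^\top\bar y+\hat x^\top(A^\top\bar y-c)+\hat y^\top(b-A\bar x)\right]\le\langle z^k-z,\,P(2\hat z-z-z^k)\rangle .$$

Taking $\hat z=0$ gives $c^\top\bar x-b^\top\bar y\le4\sqrt6R\,d(z)/k$.

Next let $v=(\mathrm{proj}_X(A^\top\bar y-c),\mathrm{proj}_Y(b-A\bar x))$, which lies in the cone $Z$. Taking $\hat z=\lambda v$ with $\lambda\to\infty$ gives $k\|v\|_2^2\le2\langle z^k-z,Pv\rangle$. Hence $\|v\|_2\le2\sqrt6\,d(z)/k$.

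Define $\Phi(z)=\sqrt{2/3}\,\alpha\,d(z)$. Sharpness and the bounds above give

$$\Phi(z)\le\mathrm{KKT}(z),\qquad\Phi(\bar z)\le\Phi(z),\qquad\mathrm{KKT}(\bar z)\le\frac{12\kappa}k\Phi(z).$$

Thus no epoch increases $\Phi$, and a long epoch has $\Phi(\bar z)\le\mathrm{KKT}(\bar z)\le\Phi(z)/2$. In the setting of the lemma, the last epoch and at least $p-1$ earlier ones are long. Therefore $\mathrm{KKT}(z')\le2^{-p}\Phi(z)\le2^{-p}\mathrm{KKT}(z)$. ∎

## Appendix B. Proof of Lemma 2

**(i)** Each $q\in\mathcal P_{4t}$ is a polynomial of degree at most $2t$ in $\sigma^2$. Suppose $|q|\le1$ on $[\tau,1]$. The extremal growth property of the Chebyshev polynomials $T_n$ gives, for $\sigma\in[0,\tau]$,

$$|q(\sigma)|\le T_{\lfloor2t\rfloor}\left(\frac{1+\tau^2}{1-\tau^2}\right)\le\left(\frac{1+\tau}{1-\tau}\right)^{2t}\le2^{8t\tau}.$$

The last step uses $\tau\le1/2$.

**(ii)** The term $\log(3m)$ in the cost contributes at most $2\log(3m)\le4m^2$ to the sum. It remains to bound the contribution of $\log\Gamma_{\mathcal Q}$, and we may assume $k=\dim\mathcal Q\ge1$.

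*Step 1: reduction to one function.* Apply (3) on $T=[0,1]$, and write $\xi_l=\sin\psi_l$ with $\psi_l\in[0,\pi/2]$. Define

$$D(s)=\det\big[u_i(\sin(\psi_l+s))\big]_{l,i=1}^k .$$

This is a trigonometric polynomial of degree at most $\omega=4mt$, and $D(0)=1$. The $u_i$ are even, so all entries have absolute value at most $1$ for real $s$. Hence $|D(s)|\le m!$ on the real line.

Fix $\tau=\sin\theta$ with $0<\theta\le\pi/6$. Let $q=\sum_ic_iu_i$ attain $\Gamma=\Gamma_{\mathcal Q}(\tau)$, scaled so that $\max_i|c_i|=1$. Then $|q|\le m$ on $[0,1]$, and so $|q|\le m/\Gamma$ on $[\tau,1]$.

For $s\in[\theta,2\theta]$, every $\psi_l+s$ lies in $[\theta,\pi-\theta]$, so its sine lies in $[\tau,1]$. Replace a column with $|c_i|=1$ by the column $(q(\sin(\psi_l+s)))_l$. This does not change $|D(s)|$. Expanding the determinant gives

$$|D(s)|\le\frac{m\cdot m!}{\Gamma_{\mathcal Q}(\sin\theta)}\qquad\text{for }s\in[\theta,2\theta]. \tag{6}$$

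*Step 2: the logarithmic integral.* Let $U(\zeta)=\ln(m\cdot m!)-\ln|D(\zeta)|$ for $\zeta\in\mathbb C$. This function is superharmonic, it is nonnegative on $\mathbb R$, and $U(0)\le m^2$.

The functions $e^{i\omega\zeta}D(\zeta)$ and $e^{-i\omega\zeta}D(\zeta)$ are bounded and analytic in the upper and lower half-planes, respectively. For such a function, the logarithm of the modulus is at most the Poisson integral of its boundary values [20, Chapter III]. Therefore, for $\zeta\notin\mathbb R$,

$$U(\zeta)\ge|\mathrm{Im}\,\zeta|\left(-\omega+\frac1\pi\int_{\mathbb R}\frac{U(s)}{|s-\zeta|^2}\,ds\right).$$

Average this over the circle $|\zeta|=1/t$. The mean of $U$ is at most $U(0)$, and the mean of $|\mathrm{Im}\,\zeta|$ is $2/(\pi t)$. Also $|s-\zeta|\le2s$ for $s\ge1/t$. We obtain

$$\int_{1/t}^\infty\frac{U(s)}{s^2}\,ds\le4\pi\omega+2\pi^2t\,U(0)\le71m^2t. \tag{7}$$

*Step 3: summing over scales.* For $j\ge0$ with $2^j\le t/2$, let $\theta_j=\arcsin(2^j/t)$. Convexity of $\arcsin$ on $[0,1]$ gives

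$$\frac{2^j}t\le\theta_j\le\frac\pi3\cdot\frac{2^j}t,\qquad\theta_{j+1}\ge2\theta_j .$$

So the intervals $[\theta_j,2\theta_j]$ lie in $[1/t,\infty)$ and have disjoint interiors. By (6),

$$\int_{\theta_j}^{2\theta_j}\frac{U(s)}{s^2}\,ds\ge\frac{\ln\Gamma_{\mathcal Q}(2^j/t)}{2\theta_j}\ge\frac t4\,2^{-j}\log\Gamma_{\mathcal Q}(2^j/t).$$

Summing over $j$ and using (7) gives $\sum_j2^{-j}\log\Gamma_{\mathcal Q}(2^j/t)\le284m^2$. Adding $4m^2$ keeps the total below $C=300m^2$. ∎
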